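# HOW FAR TANGENTIAL CONVEXITY CAN BE RELAXED IN A NON-CONVEX KKT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sisarat, Wangkeeree and Lee proved necessary and sufficient KKT conditions for tangentially convex data on a feasible set that need not be convex. We determine all classes of locally Lipschitz functions, closed under composition with linear maps and addition of convex functions, to which their theorem extends with some subdifferential. The subdifferential is only required to be the usual one on convex functions and to make epigraph constraints non-degenerate. The theorem extends exactly when the lower Dini derivatives of all members are convex and are attained along one shift-invariant filter of dyadic scales. Thus no directionally differentiable Lipschitz function can be added, but other functions can. There are $2^{2^{\aleph_0}}$ maximal classes, none of them is Borel, and we identify their intersection. An example in $\mathbb R^3$ shows that mixing any two of them can destroy the necessity of the KKT conditions, even in Clarke's sense.

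*2020 Mathematics Subject Classification.* 90C26, 90C46, 49J52, 54D80.

*Key words and phrases.* Non-smooth optimization, tangentially convex function, Dini subdifferential, Karush-Kuhn-Tucker conditions, invariant filter.

## 1. Introduction

A multiplier rule is a statement about a class of functions, and its usefulness depends on how large that class is. We consider the problem

$$\text{(P)}\qquad \min f(x)\quad\text{subject to}\quad x\in K:=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\},$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are continuous. After a translation, the feasible point under study is the origin. We write $I:=\{i:g_i(0)=0\}$ and $L_f^<:=\{y:f(y)<f(0)\}$. Slater's condition asks for a point at which every $g_i$ is negative.

In 2010, Lasserre [9] showed that the Karush-Kuhn-Tucker (KKT) conditions characterize the minimizers of a differentiable convex function on a convex set $K$ even when the differentiable constraints are not convex. He assumed Slater's condition and that active gradients do not vanish. Dutta and Lalitha [3] passed to Clarke regular constraints. Martínez-Legaz [10] covered both cases by using tangentially convex functions, which go back to Pshenichnyi [12]. Ho [6], for differentiable data, replaced the convexity of $K$ by the condition

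$$\forall y\in K,\ \exists\, t_k\downarrow 0\ \text{ such that }\ t_ky\in K. \tag{1.1}$$

In 2018, Sisarat, Wangkeeree and Lee combined the last two steps, using the tangential subdifferential $\partial_T$.

**Theorem A** ([14, Theorem 3.8]). *Let $f$ and $g_i$, $i\in I$, be tangentially convex at $0\in K$. Assume Slater's condition, condition (1.1), and $0\notin\partial_Tg_i(0)$ for $i\in I$.*

(i) *If $0$ is a global minimizer, then it is a KKT point.*

(ii) *If $0$ is a KKT point with multipliers not all zero, $L_f^<$ is convex and $0\in\operatorname{cl}L_f^<$, then $0$ is a global minimizer.*

Related work treats convex feasible sets by convexificators [8] or local normal cones [1], and best approximation under Abadie's qualification [11]. Each of these papers fixes a notion of derivative or normal in advance. This leaves open whether a better notion would carry Theorem A to all locally Lipschitz functions and, if not, where its extensions must stop.

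We answer this question for classes of locally Lipschitz functions that are closed under composition with linear maps and addition of convex functions. We allow any subdifferential subject to two normalizations, and assume no calculus rules. Theorem 3.5 says that both parts of Theorem A hold on such a class exactly when there is one shift-invariant filter $\mathcal F$ on $\mathbb N$ such that every member $g$ satisfies

$$\mathcal F\text{-}\lim_k\frac{g(2^{-k}d)-g(0)}{2^{-k}}=\liminf_{t\downarrow0}\frac{g(td)-g(0)}{t}\quad\text{for all }d,$$

with a right-hand side that is convex in $d$. Within this setting there are three consequences.

- Theorem A cannot be extended to any further function that is directionally differentiable at $0$.
- It has a canonical proper extension, to the functions that lie in every maximal class. This extension applies to feasible sets that have no description satisfying the hypotheses of Theorem A.
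- It has no largest extension. The maximal classes correspond one-to-one to the maximal shift-invariant filters. There are $2^{2^{\aleph_0}}$ of them, and none is Borel.

The proof that the filter condition suffices follows [6, 10, 14]. The main new point is its necessity. Testing a multiplier rule against many objectives is an idea of Gould and Tolle [4]. Derivatives along selected increments are classical in real analysis [2], and for Dini subdifferentials we refer to [7]. The facts about filters that we use are known [5, 15].

Section 2 contains the definitions and the lemmas on filters. Section 3 contains the classification, followed by examples and corollaries, including a version for continuous data under a chain rule.

## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$. All convex functions are finite everywhere. All derivatives and subdifferentials are taken at the origin, which we omit from the notation. For $g:\mathbb R^n\to\mathbb R$ put

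$$\Delta_tg(d):=\frac{g(td)-g(0)}{t},\qquad g^-(d):=\liminf_{t\downarrow0}\Delta_tg(d),$$

$$\partial^-g:=\{\xi\in\mathbb R^n:\langle\xi,d\rangle\le g^-(d)\ \ \forall d\in\mathbb R^n\}.$$

The *lower Dini derivative* $g^-$ is positively homogeneous, and it is Lipschitz if $g$ is locally Lipschitz. If $g^-$ is finite and convex, then the *Dini subdifferential* $\partial^-g$ is nonempty, compact and convex, with support function $g^-$. The function $g$ is *tangentially convex* if, in addition, $\Delta_tg(d)\to g^-(d)$ as $t\downarrow0$ for every $d$. In that case $\partial_Tg=\partial^-g$.

**Definition 2.1.** A *class* is a nonempty set $\mathcal C$ of continuous real functions, each defined on some $\mathbb R^n$, such that $g\circ T+p\in\mathcal C$ whenever $g\in\mathcal C$, $T$ is a linear map from some $\mathbb R^k$ into the domain of $g$, and $p$ is convex on $\mathbb R^k$. Taking $T=0$ shows that a class contains all convex functions.

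A *subdifferential* on $\mathcal C$ assigns to each $g:\mathbb R^n\to\mathbb R$ in $\mathcal C$ a set $\partial g\subseteq\mathbb R^n$, subject to two conditions:

(S1) if $g$ is convex, then $\partial g$ is the subdifferential of convex analysis;

(S2) if there is a vector $e$ with $g(x+se)=g(x)-s$ for all $x$ and all $s\in\mathbb R$, then $0\notin\partial g$.

Condition (S2) says that an epigraph constraint $h(x)-z\le0$ is non-degenerate. It prevents us from making Theorem A vacuous by declaring all new constraints degenerate. The subdifferentials of Dini, Fréchet, Michel-Penot, Mordukhovich and Clarke satisfy both conditions on locally Lipschitz functions. The chain rule

$$\partial(g\circ T+p)=T^{\top}\partial g+\partial p\qquad(T\text{ linear},\ p\text{ convex}) \tag{R}$$

is assumed only where we say so.

Given $\partial$, the origin is a *KKT point* of (P) if $0\in\partial f+\sum_{i\in I}\lambda_i\partial g_i$ for some $\lambda_i\ge0$, where terms with $\lambda_i=0$ are omitted.

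**Definition 2.2.** The pair $(\mathcal C,\partial)$ is *admissible* if conclusions (i) and (ii) of Theorem A hold for every problem (P) with data in $\mathcal C$ that satisfies $0\in K$, Slater's condition, (1.1), and $0\notin\partial g_i$ for $i\in I$. The class $\mathcal C$ is *admissible* if $(\mathcal C,\partial)$ is admissible for some subdifferential $\partial$.

A *filter* on a set is a nonempty family of nonempty subsets that is closed under finite intersections and supersets. A *scale filter* is a filter $\mathcal F$ on $(0,\infty)$ containing every interval $(0,\varepsilon)$. We write $\mathcal F\text{-}\lim a_t=a$ if $\{t:|a_t-a|<\varepsilon\}\in\mathcal F$ for all $\varepsilon>0$. We call $g$ *$\mathcal F$-tangentially convex* if $g^-$ is finite and convex and

$$\mathcal F\text{-}\lim\Delta_tg(d)=g^-(d)\quad\text{for every }d.$$

Tangentially convex functions have this property for every scale filter.

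For $A\subseteq\mathbb N$ and an integer $r\ge0$, let

$$A^{[r]}:=\{k\in\mathbb N:\ k-r,\dots,k+r\in A\}.$$

Then $(A\cap B)^{[r]}=A^{[r]}\cap B^{[r]}$ and $(A^{[r]})^{[1]}=A^{[r+1]}$. A filter $\mathcal F$ on $\mathbb N$ is *invariant* if it contains the cofinite sets and $A\in\mathcal F$ implies $A^{[1]}\in\mathcal F$. This is invariance under shifts in both directions. We regard such a filter as a scale filter through the map $k\mapsto2^{-k}$, and put

$$\mathcal L_{\mathcal F}:=\{g:\ g\text{ is locally Lipschitz and }\mathcal F\text{-tangentially convex}\}.$$

A set $A$ is *thick* if it contains arbitrarily long intervals of integers. Every member of an invariant filter is thick. The set $A$ is *thickly syndetic* if none of the sets $\mathbb N\setminus A^{[r]}$ is thick. The set of non-squares is an example.

Three lemmas will be needed.

**Lemma 2.3.** *Let $\mathcal F$ be a scale filter. The continuous $\mathcal F$-tangentially convex functions form a class that is closed under sums, nonnegative multiples and finite maxima. On it, $\partial^-$ satisfies (S1), (S2) and (R).*

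*Proof.* Let $g,h$ be such functions. We have $(g+h)^-\ge g^-+h^-$. The right-hand side is the $\mathcal F$-limit of $\Delta_t(g+h)$, and an $\mathcal F$-limit is at least the lower limit. Hence equality holds. The same argument applies to $\max\{g,h\}$ when $g(0)=h(0)$. Otherwise the maximum coincides with $g$ or $h$ near $0$. Nonnegative multiples and composition with linear maps are immediate.

The function $(g\circ T+p)^-=g^-\circ T+p^-$ is the support function of $T^\top\partial^-g+\partial^-p$, which gives (R). Condition (S1) is standard. In (S2) we have $g^-(e)=-1$, so $0\notin\partial^-g$. □

Maximal invariant filters correspond to the minimal left ideals of $(\beta\mathbb N,+)$, and parts (a)–(c) of the next lemma are known in that language [5]. We give direct proofs. For (d) we use a theorem of Talagrand [15]: *if a filter on $\mathbb N$ contains the cofinite sets and has the Baire property in $\{0,1\}^{\mathbb N}$, then $\mathbb N$ can be partitioned into consecutive nonempty finite intervals $J_1,J_2,\dots$ so that each member of the filter meets all but finitely many $J_i$.*

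**Lemma 2.4.** *Every invariant filter is contained in a maximal one. Moreover:*

(a) *If $\mathcal F\ne\mathcal G$ are maximal invariant filters, some $A\in\mathcal F$ has $\mathbb N\setminus A\in\mathcal G$.*

(b) *There are exactly $2^{2^{\aleph_0}}$ maximal invariant filters.*

(c) *Their intersection $\mathcal F_0$ consists of the thickly syndetic sets.*

(d) *No maximal invariant filter has the Baire property.*

*Proof.* The first assertion follows from Zorn's lemma. If $\mathcal F$ is invariant and all sets $C\cap A^{[r]}$ with $C\in\mathcal F$ and $r\ge0$ are nonempty, then these sets generate an invariant filter containing $\mathcal F$ and $A$. Applied to the cofinite filter, this shows that every thick set lies in a maximal invariant filter. Applied to a maximal $\mathcal F$, it gives

$$A\notin\mathcal F\ \Longrightarrow\ \mathbb N\setminus A^{[r]}\in\mathcal F\ \text{ for some }r. \tag{2.1}$$

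(a) Choose $B\in\mathcal F\setminus\mathcal G$, apply (2.1) to $\mathcal G$ and $B$, and put $A=B^{[r]}$.

(b) For $U\subseteq\mathbb N$ let $A_U:=\mathbb N\cap\bigcup_{q\in U}[q^2,(q+1)^2)$. If $\mathcal U$ is a free ultrafilter, the sets $A_U^{[r]}$ with $U\in\mathcal U$ and $r\ge0$ generate an invariant filter. Extend it to a maximal one. Distinct ultrafilters have disjoint members, so they lead to distinct filters. There are $2^{2^{\aleph_0}}$ free ultrafilters on $\mathbb N$ (see [5]), and at most that many filters.

(c) If a maximal $\mathcal F$ omits $A$, then some $\mathbb N\setminus A^{[r]}$ is thick by (2.1). Conversely, if $\mathbb N\setminus A^{[r]}$ is thick, it lies in a maximal invariant filter, and that filter cannot contain $A$.

(d) Suppose that a maximal $\mathcal F$ has the Baire property, and take the intervals $J_i$ from Talagrand's theorem. Let $B$ be the union of the $J_i$ with $q^2\le i<(q+1)^2$ for some even $q$. For even $q\ge r$ we have $J_{q^2+q}\subseteq B^{[r]}$. Thus every $B^{[r]}$ meets every member of $\mathcal F$, and $B\in\mathcal F$ by (2.1). But $B$ misses infinitely many $J_i$, a contradiction. □

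For $A\subseteq\mathbb N$, let $\alpha_A:\mathbb R\to[0,1]$ be $0$ on $A$, $1$ on $\mathbb N\setminus A$, affine on each $[k,k+1]$ with $k\in\mathbb N$, and constant on $(-\infty,1]$. Define

$$\psi_A(u):=\begin{cases}u\,\alpha_A(-\log_2u),&u>0,\\ 0,&u\le0.\end{cases}$$

This function is Lipschitz with constant $1+1/\ln2$, and

$$\psi_A\ge0,\qquad \psi_A(u)+\psi_{\mathbb N\setminus A}(u)=u_+. \tag{2.2}$$

**Lemma 2.5.** *Let $\mathcal F,\mathcal G$ be invariant filters and let $A$ be infinite. Then $\psi_A^-\equiv0$, and $\psi_A\in\mathcal L_{\mathcal F}$ if and only if $A\in\mathcal F$. Consequently, $\mathcal L_{\mathcal F}\subseteq\mathcal L_{\mathcal G}$ if and only if $\mathcal F\subseteq\mathcal G$.*

*Proof.* The function $\psi_A$ is nonnegative and vanishes on $(-\infty,0]$ and at $2^{-k}$ for $k\in A$. Hence $\psi_A^-\equiv0$. For $d>0$,

$$\Delta_{2^{-k}}\psi_A(d)=d\,\alpha_A(k-\log_2d),$$

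which is zero for $k\in A^{[r]}$ once $r\ge|\log_2d|$. So $A\in\mathcal F$ implies $\psi_A\in\mathcal L_{\mathcal F}$. The choice $d=1$ gives the converse. The last assertion follows, since convergence along a filter implies convergence along any larger one. □

## 3. Main results

We first show that a system of epigraph constraints can be made to satisfy (1.1) by a convex perturbation of size $o(\|x\|)$. In the next two lemmas we assume:

(H) The functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ vanish at $0$. Either they are locally Lipschitz, or $n=1$ and they are continuous with $g_j(u)=O(|u|)$ as $u\to0$.

**Lemma 3.1.** *Assume (H). There is a convex function $\omega$ on $\mathbb R^n$ with $\omega(x)=o(\|x\|)$ such that the functions*

$$c_j(x,z):=g_j(x)+\omega(x)-z_j,\qquad (x,z)\in\mathbb R^n\times\mathbb R^m,$$

*have the following properties.*

(a) *For every nonempty $J\subseteq\{1,\dots,m\}$, the system $c_j\le0$, $j\in J$, satisfies Slater's condition and (1.1).*

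(b) *If $c_j(x,z)\le0$ for all $j$, then $\sum_jz_j\ge(g_1+\dots+g_m)^-(x)$.*

*Proof.* Let $G=(g_1,\dots,g_m)$, and let $\Omega(x)$ be the set of cluster points of $G(tx)/t$ as $t\downarrow0$. This set is nonempty and compact, it lies in a ball about $0$ of radius $C\|x\|$ for a constant $C$, and $\Omega(sx)=s\Omega(x)$ for $s>0$. Put $\delta(x):=\operatorname{dist}(G(x),\Omega(x))$.

We claim that $\delta(x)=o(\|x\|)$. If $n=1$, there are only two unit directions, and along each the bounded quotient approaches its cluster set. In the Lipschitz case, let $x_i=t_id_i$ with $0<t_i\to0$ and $\|d_i\|=1$. By the Arzelà-Ascoli theorem, a subsequence of the maps $d\mapsto G(t_id)/t_i$ converges uniformly on the unit sphere to a map $\varphi$. Since $\varphi(d)\in\Omega(d)$ for every unit vector $d$, along this subsequence

$$\delta(x_i)/t_i\le\|G(t_id_i)/t_i-\varphi(d_i)\|\to0.$$

The original sequence was arbitrary, so the claim follows.

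The function $\rho(r):=\sup\{\delta(x)/\|x\|:0<\|x\|\le r\}$ is therefore finite and nondecreasing, and it tends to $0$ with $r$. Define

$$\omega(x):=\|x\|^2+\int_0^{2\|x\|}\rho(r)\,dr.$$

This is a nondecreasing convex function of $\|x\|$, so it is convex, and $\omega(x)=o(\|x\|)$. For $x\ne0$ we have $\omega(x)>\|x\|\rho(\|x\|)\ge\delta(x)$. Hence there is $w\in\Omega(x)$ with

$$w_j<g_j(x)+\omega(x)\quad\text{for all }j. \tag{3.1}$$

(a) The point $x=0$, $z=(1,\dots,1)$ is a Slater point. Let $c_j(x,z)\le0$ for $j\in J$. If $x=0$, every positive multiple of $(x,z)$ is feasible. If $x\neq0$, take $w$ as in (3.1) and $t_k\downarrow0$ with $G(t_kx)/t_k\to w$. Then

$$c_j(t_kx,t_kz)/t_k\to w_j-z_j<0\qquad(j\in J),$$

so $t_k(x,z)$ is feasible for large $k$.

(b) This is clear for $x=0$. For $x\ne0$, (3.1) gives $\sum_jz_j>\sum_jw_j\ge(g_1+\dots+g_m)^-(x)$. □

**Remark 3.2.** This is where the difference between (1.1) and convexity matters. No perturbation of size $o(|x|)$ makes the epigraph of $-|x|$ convex, whereas (1.1) places no first-order restriction on a Lipschitz epigraph. A theorem valid under (1.1) can therefore be tested on every Lipschitz member of a class.

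**Lemma 3.3.** *Let $(\mathcal C,\partial)$ be admissible, and let $g_1,\dots,g_m\in\mathcal C$ satisfy (H). Then each $g_j^-$ is convex, and*

$$(g_1+\dots+g_m)^-=g_1^-+\dots+g_m^-. \tag{3.2}$$

*If $\partial$ satisfies (R), then also $\partial g_j=\partial^-g_j$.*

*Proof.* The functions $c_j$ of Lemma 3.1 belong to $\mathcal C$ and vanish at the origin. By (S2), $0\notin\partial c_j$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$.

*Step 1: the use of sufficiency.* We show that

$$\partial c_j\subseteq\{\tau(\xi,-e_j):\ \tau>0,\ \xi\in\partial^-g_j\}. \tag{3.3}$$

Let $\eta=(a,b)\in\partial c_j$. Consider the minimization of $f=-\langle\eta,\cdot\rangle$ under the single constraint $c_j\le0$. By (S1), the origin is a KKT point with multiplier $1$. Since $\eta\ne0$, the set $L_f^<$ is an open half-space with $0$ on its boundary. By Lemma 3.1(a), conclusion (ii) applies. Hence $\langle\eta,\cdot\rangle\le0$ on $\{c_j\le0\}$.

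This set contains every $(0,z)$ with $z_j\ge0$, so $b=-\tau e_j$ with $\tau\ge0$. It also contains $(x,(g_j(x)+\omega(x))e_j)$ for every $x$, so

$$\langle a,x\rangle\le\tau\,(g_j(x)+\omega(x))\quad\text{for all }x.$$

If $\tau=0$, then $a=0$, which contradicts $\eta\ne0$. Thus $\tau>0$. Putting $x=td$, dividing by $t$ and taking the lower limit gives $a/\tau\in\partial^-g_j$. This proves (3.3).

*Step 2: the use of necessity.* Put $S:=(g_1+\dots+g_m)^-$. Let $p$ be any convex function with $p(0)=0$ and $p+S\ge0$. By Lemma 3.1(b), the origin minimizes the convex function $p(x)+\sum_jz_j$ subject to $c_1,\dots,c_m\le0$. Conclusion (i) and (S1) give $\pi\in\partial p$ and $\lambda_j\ge0$ with

$$-(\pi,\ e_1+\dots+e_m)\in\sum_j\lambda_j\partial c_j. \tag{3.4}$$

Insert (3.3) and compare the $z$-components. Every $\lambda_j$ is positive, and the corresponding factor $\tau_j$ satisfies $\lambda_j\tau_j=1$. Therefore

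$$-\pi=\xi_1+\dots+\xi_m\quad\text{with }\xi_j\in\partial^-g_j. \tag{3.5}$$

*Step 3: the choice of the objective.* In both cases of (H), $S$ is positively homogeneous and Lipschitz, say with constant $M$. Fix a unit vector $d$ and take

$$p(x):=-S(d)\langle d,x\rangle+2M\operatorname{dist}(x,\mathbb R_+d).$$

Let $x'$ be the projection of $x$ onto the ray $\mathbb R_+d$. Since $|S(d)|\le M$,

$$S(x)\ge S(d)\langle d,x'\rangle-M\|x-x'\|\ge S(d)\langle d,x\rangle-2M\|x-x'\|=-p(x).$$

Thus Step 2 applies, and (3.5) yields

$$S(d)=-p(d)\le-\langle\pi,d\rangle=\sum_j\langle\xi_j,d\rangle\le\sum_jg_j^-(d)\le S(d).$$

Equality holds throughout. This proves (3.2). It also shows that $g_j^-(d)=\max\{\langle\xi,d\rangle:\xi\in\partial^-g_j\}$ for every $d$, so $g_j^-$ is convex.

Finally, assume (R) and apply the above to a single function $g=g_j$, with $m=1$. Then $\partial c_1=\partial g\times\{-1\}$, and (3.3) gives $\partial g\subseteq\partial^-g$. Conversely, for $\xi\in\partial^-g$ we may take $p=-\langle\xi,\cdot\rangle$ in Step 2. Then (3.4) reads $(\xi,-1)\in\lambda_1(\partial g\times\{-1\})$, so $\xi\in\partial g$. □

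We now give the extension of Theorem A. It does not require Lipschitz continuity.

**Theorem 3.4.** *Let $\mathcal F$ be a scale filter. In (P), let $0\in K$, and let $f$ and $g_i$, $i\in I$, be $\mathcal F$-tangentially convex. Assume Slater's condition, (1.1), and $0\notin\partial^-g_i$ for $i\in I$. Then conclusions (i) and (ii) of Theorem A hold with the subdifferential $\partial^-$.*

*Proof.* By (1.1), $g_i^-(y)\le0$ for $i\in I$ and $y\in K$. Thus every $\xi_i\in\partial^-g_i$ defines a nonzero linear function that is nonpositive on $K$. A Slater point $y_0$ is interior to $K$, so $\langle\xi_i,y_0\rangle<0$. Consequently, if $\eta=\sum_{i\in I}\lambda_i\xi_i$ with $\lambda_i\ge0$ not all zero, then

$$\langle\eta,y_0\rangle<0\quad\text{and}\quad\langle\eta,y\rangle\le0\ \text{ for all }y\in K. \tag{3.6}$$

(i) Suppose that $f^-(d)<0$ and $g_i^-(d)<0$ for all $i\in I$. The set of $t$ for which all the corresponding quotients are negative belongs to $\mathcal F$, so it contains arbitrarily small $t$. For such small $t$ the inactive constraints also hold at $td$, by continuity. Then $td\in K$ and $f(td)<f(0)$, a contradiction.

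Hence the maximum of $f^-$ and the $g_i^-$, $i\in I$, is nonnegative. It is the support function of the compact convex set $\operatorname{co}(\partial^-f\cup\bigcup_{i\in I}\partial^-g_i)$, which therefore contains $0$. So there is a convex combination

$$0=\lambda_0\xi_0+\sum_{i\in I}\lambda_i\xi_i,\qquad \xi_0\in\partial^-f,\quad \xi_i\in\partial^-g_i.$$

By (3.6), $\lambda_0>0$, and we divide by $\lambda_0$.

(ii) There is $\eta$ as in (3.6) with $-\eta\in\partial^-f$. The set $L_f^<$ is open and convex and has $0$ in its closure. By [13, Theorem 6.1], $ty\in L_f^<$ whenever $y\in L_f^<$ and $0<t\le1$. Hence $-\langle\eta,y\rangle\le f^-(y)\le0$ on $L_f^<$. Since this set is open and $\eta\ne0$, we have $\langle\eta,y\rangle>0$ on it. By (3.6), it does not meet $K$. □

Our main result says that, for classes of locally Lipschitz functions, there are no other extensions. From now on, a *maximal class* means one that is maximal under inclusion among the admissible classes of locally Lipschitz functions.

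**Theorem 3.5.**

(a) *A class $\mathcal C$ of locally Lipschitz functions is admissible if and only if $\mathcal C\subseteq\mathcal L_{\mathcal F}$ for some invariant filter $\mathcal F$.*

(b) *The map $\mathcal F\mapsto\mathcal L_{\mathcal F}$ is a bijection from the maximal invariant filters onto the maximal classes. There are $2^{2^{\aleph_0}}$ maximal classes, and every admissible class of locally Lipschitz functions is contained in one.*

*Proof.* (a) Sufficiency follows from Lemma 2.3 and Theorem 3.4. Conversely, let $\mathcal C$ be admissible. By Lemma 3.3, applied to $g-g(0)$, the function $g^-$ is convex for each $g\in\mathcal C$. For $g\in\mathcal C$, a vector $d$ and $\varepsilon>0$, put

$$E(g,d,\varepsilon):=\{k\in\mathbb N:\ |\Delta_{2^{-k}}g(d)-g^-(d)|<\varepsilon\}.$$

We claim that finitely many such sets always have infinite intersection. It suffices to consider $E(g_j,d_j,\varepsilon)$, $j=1,\dots,r$, with a common $\varepsilon$. The functions of one variable

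$$\gamma_j(u):=g_j(ud_j)-g_j(0)-u\,g_j^-(d_j)$$

belong to $\mathcal C$ and satisfy $\gamma_j^-(1)=0$. Let $M$ be a common Lipschitz constant for them near $0$. Choose $\delta>0$ with $2M\delta<\varepsilon$, and a finite set $\Theta\subset[1/2,1]$ that comes within $\delta$ of every point of $[1/2,1]$.

Apply (3.2) to the functions $u\mapsto\gamma_j(\theta u)$, with $j\le r$ and $\theta\in\Theta$, in the direction $1$. We obtain $t_i\downarrow0$ with

$$\sum_{j,\theta}\gamma_j(\theta t_i)/t_i\to0.$$

Each summand has lower limit at least $0$, so each summand tends to $0$. For large $i$, choose $k_i\in\mathbb N$ with $t_i/2<2^{-k_i}\le t_i$, and $\theta_i\in\Theta$ with $|2^{-k_i}-\theta_it_i|\le\delta t_i$. Then

$$|\Delta_{2^{-k_i}}g_j(d_j)-g_j^-(d_j)|=2^{k_i}|\gamma_j(2^{-k_i})|\le\frac{2|\gamma_j(\theta_it_i)|}{t_i}+2M\delta<\varepsilon$$

for all $j$ and all large $i$. Since $k_i\to\infty$, the claim follows.

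The sets $E(g,d,\varepsilon)$ and the cofinite sets therefore generate a filter $\mathcal F$. From $\Delta_{st}g(d)=s^{-1}\Delta_tg(sd)$ and the homogeneity of $g^-$ we get

$$E(g,d,\varepsilon)^{[1]}\supseteq\big(E(g,2d,2\varepsilon)\cap E(g,d,\varepsilon)\cap E(g,d/2,\varepsilon/2)\big)\setminus\{1\}.$$

Hence $\mathcal F$ is invariant. By construction, $\mathcal C\subseteq\mathcal L_{\mathcal F}$.

(b) By (a) and Lemma 2.4, every admissible class of locally Lipschitz functions lies in $\mathcal L_{\mathcal F}$ for some maximal $\mathcal F$. In particular, every maximal class has this form.

Conversely, let $\mathcal F$ be maximal, and let $\mathcal C\supseteq\mathcal L_{\mathcal F}$ be an admissible class of locally Lipschitz functions. By (a), $\mathcal C\subseteq\mathcal L_{\mathcal G}$ for some invariant $\mathcal G$. Lemma 2.5 gives $\mathcal F\subseteq\mathcal G$. Hence $\mathcal F=\mathcal G$ and $\mathcal C=\mathcal L_{\mathcal F}$. The map is injective by Lemma 2.5, and Lemma 2.4(b) gives the count. □

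The first example shows that the extension reaches new feasible sets, already for the filter $\mathcal F_0$ of thickly syndetic sets.

**Example 3.6.** Let $A$ be the set of non-squares. On $\mathbb R^2$ put

$$f(x)=x_1+x_2+\psi_A(x_1+x_2),\qquad g_1(x)=|x_1|-x_2+2\psi_A(\|x\|).$$

By Lemma 2.5, both functions lie in $\mathcal L_{\mathcal F_0}$, with $\partial^-f=\{(1,1)\}$ and $\partial^-g_1=[-1,1]\times\{-1\}$. Neither is directionally differentiable at $0$.

The point $(0,1/4)$ is a Slater point. A nonzero $y\in K$ has $|y_1|\le y_2$, so $ty\in K$ whenever $t\|y\|=2^{-k}$ with $k\in A$. Thus (1.1) holds. The origin is a KKT point with $\lambda_1=1$, and $L_f^<=\{x_1+x_2<0\}$. Theorem 3.4 shows that it is a global minimizer.

The set $K$ misses all the circles $\|x\|=2^{-q^2}$, $q\in\mathbb N$, so it contains no segment starting at $0$. Under the hypotheses of Theorem A, however, (3.6) makes every active directional derivative negative at $y_0$, and then $ty_0\in K$ for all small $t>0$. Hence no description of this set satisfies the hypotheses of Theorem A at the origin. □

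By Theorem 3.5, the union of two distinct maximal classes is not admissible. The second example shows that part (i) alone fails on such a union, even for the Clarke subdifferential $\partial^\circ$.

**Example 3.7.** Let $\mathcal F\ne\mathcal G$ be maximal invariant filters. By Lemma 2.4(a), there is $A\in\mathcal F$ with $B:=\mathbb N\setminus A\in\mathcal G$. We may assume $1\in A$, so that $\psi_A(u)=0$ for $u\ge1/2$. On $\mathbb R^3$, with coordinates $(u,z,w)$, let $\sigma:=\min\{(u-1)_+,w_+\}$ and

$$f=w,\qquad g_1=\psi_A(u)-z,\qquad g_2=\psi_B(u)+z-u+(w_-)^2-\sigma.$$

Since $\sigma$ vanishes near $0$, Lemma 2.5 gives $g_1\in\mathcal L_{\mathcal F}$ and $g_2\in\mathcal L_{\mathcal G}$. By (2.2), $g_1+g_2=u_-+(w_-)^2-\sigma$. Also $\sigma=0$ if $u<0$ or $w<0$. Therefore

$$K=\{(u,z,w):\ u\ge0,\ w\ge0,\ \psi_A(u)\le z\le\psi_A(u)+\sigma\}.$$

The origin is a global minimizer, and $(3,1,2)$ is a Slater point.

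To check (1.1), let $y=(u,z,w)\in K$. Then $0\le z\le u$. If $u=0$, every positive multiple of $y$ lies in $K$. Suppose $u>0$. The continuous function $\alpha_A$ takes both values $0$ and $1$ at arbitrarily large arguments. So there are $t_k\downarrow0$ with $\alpha_A(-\log_2(t_ku))=z/u$. Then $\psi_A(t_ku)=t_kz$ and $t_ky\in K$.

Finally,

$$\partial^\circ f=\{(0,0,1)\},\qquad\partial^\circ g_1\subseteq\mathbb R\times\{-1\}\times\{0\},\qquad\partial^\circ g_2\subseteq\mathbb R\times\{1\}\times\{0\}.$$

Both constraints are non-degenerate, but the last coordinate shows that there are no KKT multipliers. The same is true for every subdifferential contained in Clarke's.

An explicit instance is $A=\mathbb N\cap\bigcup_{q\text{ odd}}[q^2,(q+1)^2)$. Both $A$ and its complement are thick. So Theorem A extends to cover $g_1$, and it extends to cover $g_2$, but no admissible class of locally Lipschitz functions contains both. □

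For the non-smooth functions most often met in practice, Theorem A is already best possible.

**Corollary 3.8.** *Let $(\mathcal C,\partial)$ be admissible, where $\mathcal C$ consists of locally Lipschitz functions. Every member of $\mathcal C$ that is directionally differentiable at $0$ is tangentially convex there. If $\partial$ satisfies (R), then $\partial=\partial^-$ on $\mathcal C$.*

*Proof.* Apply Lemma 3.3 to $g-g(0)$. □

The first assertion applies in particular to semialgebraic members and to differences of convex functions. For instance, no admissible class of locally Lipschitz functions contains $-|u|$.

**Corollary 3.9.**

(a) *Every maximal class contains the locally Lipschitz tangentially convex functions and is closed under sums, nonnegative multiples and finite maxima.*

(b) *The intersection of all maximal classes is $\mathcal L_{\mathcal F_0}$.*

(c) *The functions of one variable in a maximal class do not form a Borel subset of $C(\mathbb R)$, with the topology of locally uniform convergence.*

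*Proof.* Part (a) follows from Theorem 3.5 and Lemma 2.3. A sequence converges to a given limit along each filter of a family if and only if it does so along their intersection. So (b) follows from Theorem 3.5 and Lemma 2.4(c).

For (c), note that $|\psi_A-\psi_{A'}|\le2^{-k}$ whenever $A$ and $A'$ agree on $\{1,\dots,k\}$. Thus $A\mapsto\psi_A$ is continuous from $\{0,1\}^{\mathbb N}$ to $C(\mathbb R)$. By Lemma 2.5,

$$\mathcal F=\{A:\ A\text{ is infinite and }\psi_A\in\mathcal L_{\mathcal F}\}.$$

If the functions of one variable in $\mathcal L_{\mathcal F}$ formed a Borel set, then $\mathcal F$ would be Borel and would have the Baire property. For maximal $\mathcal F$, this contradicts Lemma 2.4(d). □

Theorem A also allows continuous data that are not Lipschitz. In that setting we obtain a converse to Theorem 3.4 when the chain rule is assumed.

**Corollary 3.10.** *Let $\mathcal C$ be a class such that $\Delta_tg(d)$ is bounded as $t\downarrow0$, for each $g\in\mathcal C$ and each $d$. The following are equivalent.*

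(a) *The pair $(\mathcal C,\partial)$ is admissible for some subdifferential $\partial$ satisfying (R).*

(b) *There is a scale filter $\mathcal F$ such that every member of $\mathcal C$ is $\mathcal F$-tangentially convex.*

*Proof.* Lemma 2.3 and Theorem 3.4 show that (b) implies (a). Assume (a). For $g\in\mathcal C$ and a vector $d$, the function $\gamma(u)=g(ud)-g(0)$ lies in $\mathcal C$ and satisfies (H). By Lemma 3.3 and (R), $\gamma^-$ is convex and

$$\partial^-\gamma=\partial\gamma=\{\langle\xi,d\rangle:\xi\in\partial g\}.$$

Hence $g^-(d)=\gamma^-(1)=\max_{\xi\in\partial g}\langle\xi,d\rangle$, and $g^-$ is convex.

Given finitely many pairs $(g_j,d_j)$, apply (3.2) to the corresponding functions $\gamma_j$. We obtain $t_i\downarrow0$ along which $\sum_j\big(\Delta_{t_i}g_j(d_j)-g_j^-(d_j)\big)\to0$. Each summand has lower limit at least $0$, so each tends to $0$. Thus the sets $\{t:|\Delta_tg(d)-g^-(d)|<\varepsilon\}$ and the intervals $(0,\varepsilon)$ generate a scale filter, and it satisfies (b). □

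In summary, for locally Lipschitz functions and every maximal invariant filter $\mathcal F$,

$$\{\text{Clarke regular at }0\}\ \subseteq\ \{\text{tangentially convex at }0\}\ \subsetneq\ \mathcal L_{\mathcal F_0}\ \subsetneq\ \mathcal L_{\mathcal F}.$$

Theorem A holds throughout this chain with the Dini subdifferential. On any class of locally Lipschitz functions that properly contains $\mathcal L_{\mathcal F}$, it fails for every subdifferential satisfying (S1) and (S2).
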